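\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\osL}{\operatorname{osLip}}
\newcommand{\xr}{x_{\mathrm r}}
\newcommand{\dxr}{\dot x_{\mathrm r}}
\newcommand{\lr}{\ell_{\mathrm r}}
\newcommand{\WP}[2]{\llbracket #1\,;#2\rrbracket}

\title{A Short Proof of a Corrected Closeness Theorem\\
for Singular Perturbation via Contraction Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

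\begin{document}
\maketitle

\begin{abstract}
The main theorem of Cothren, Bullo, and Dall'Anese bounds the distance
between a two-time scale system and its reduced model. It assumes that the
fast sub-system and the reduced model are contracting, that the data are
Lipschitz, and that the time-scale parameter lies below an explicit
threshold. We show that the theorem is false as stated, so that it has no
proof at full strength: a linear system satisfies all of its hypotheses and
diverges exponentially. We then give a short proof of a corrected theorem,
with the same assumptions on the vector fields and disturbances, a smaller
threshold, and amended constants. The proof uses one elementary inequality
and one $2\times2$ comparison system. Finally, linear examples show that the
corrected asymptotic bounds are optimal to first order in the time-scale
parameter, and that the corrected threshold cannot be multiplied by any
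universal constant larger than one.
\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Problem description and motivation.}
A system with a slow state $x$ and a fast state $z$ is commonly replaced by
its \emph{reduced model}, in which $z$ is held at its quasi-steady state. One
then needs to know how small the time-scale parameter $\eps$ must be, and how
large the resulting error is over an infinite horizon.

Cothren, Bullo, and Dall'Anese~\cite{CBD}, motivated by Online Feedback
Optimization (OFO), proposed to answer both questions in terms of contraction
rates and Lipschitz constants. Let the fast sub-system and the reduced model
contract with rates $c_g$ and $c_f$, and let $\ell_{f_z}$ and $\ell_{g_x}$ be
the Lipschitz constants of the two couplings. Their main
result~\cite[Thm.~4.9]{CBD} asserts explicit asymptotic error bounds of order
$\eps$ whenever
\begin{equation}\label{eq:old-threshold}
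 0<\eps<\eps_0^*:=\frac{c_g^2}{\ell_{g_x}\ell_{f_z}} .
\end{equation}
Our aim is a simple proof of this result. The statement has to be repaired
first, because both the threshold and the constants are incorrect.

\textit{Literature review.}
Closeness on the infinite time interval is classically derived from Lyapunov
functions; see Hoppensteadt~\cite{Hop} and~\cite[Ch.~11]{Kha}. Saberi and
Khalil~\cite{SK} obtained explicit stability thresholds from a $2\times2$
matrix condition. The contraction approach goes back to Del Vecchio and
Slotine~\cite{DVS}, who assume a uniform bound on the velocity of the
quasi-steady state. Dall'Anese~\cite[Prop.~1]{Dal} uses a threshold of the
form~\eqref{eq:old-threshold} for a dynamic safety filter, in an estimate that
contains the supremum of the reduced vector field along the true trajectory.
The difficulty in the setting of~\cite{CBD} is that no such bound is given in
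advance.

Contracting reduced models also appear in low-gain integral
control~\cite{SP,GPKB}. The result closest to ours is that of Carnevale et
al.~\cite[Thm.~1]{CBSNC}, on convergence to a fixed point for autonomous
discrete-time systems in inner-product norms. Their threshold is the exact
discrete analogue of ours. The threshold for linear systems
in~\cite[Thm.~7.2]{CBD} has the same structure. We therefore claim no novelty
for its form.

Our tools are also known. Lemma~\ref{lem:residual} is a form of the
incremental input-to-state stability inequality~\cite[Thm.~3.16]{Bul}.
Treating a moving equilibrium as an approximate solution is the idea of
Davydov et al.~\cite{DCGRB}. Estimating a velocity by shifting time is
standard for nonlinear semigroups~\cite{Kat}. Comparison with a positive
linear system is the method of vector Lyapunov functions~\cite{Bel}; a
contraction counterpart is~\cite{RDS}.

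\textit{Contributions.}
\begin{itemize}
\item Proposition~\ref{prop:false} refutes~\cite[Thm.~4.9]{CBD} by an explicit
  growing solution.
\item Theorem~\ref{thm:main} proves separate error bounds for the slow and
  fast states under the contractivity, Lipschitz, and disturbance assumptions
  of~\cite{CBD}, provided that $\eps<\eps_0^*/(1+\lr/c_f)$. Here $\lr$ is a
  Lipschitz constant of the reduced model, which those assumptions already
  make finite.
\item Propositions~\ref{prop:threshold} and~\ref{prop:constants} show that no
  positive threshold depending only on $c_f,c_g,\ell_{f_z},\ell_{g_x}$ works
  in general, that ours cannot be enlarged by a universal factor, and that
  our asymptotic bounds are attained to first order in $\eps$.
\end{itemize}
The argument in~\cite{CBD} differentiates the quasi-steady-state map and the
reduced vector field, and then carries closed-form transients through three
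successive integrations, with case distinctions. We instead apply one
inequality to several pairs of curves and read both bounds off the equilibrium
of a planar linear system. This needs no Jacobians, no shifted dynamics, and
no cases. We know of no other valid proof of these explicit bounds in this
generality.

\textit{Organization.}
Section~\ref{sec:prelim} contains the basic inequality and
Section~\ref{sec:example} the counterexample. The corrected theorem is stated
in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:LTI} examines its sharpness, and
Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

\textit{a) Notation.}
Each finite-dimensional space below carries its own norm, always written
$\|\cdot\|$. Inequalities between vectors are entrywise. On the state spaces
we fix compatible weak pairings $\WP{\cdot}{\cdot}$~\cite[Ch.~2]{Bul}. We use
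only that such a pairing is subadditive and positively homogeneous in its
first argument, and that
\[
 \WP{q}{q}=\|q\|^2,\qquad \WP{p}{q}\le\|p\|\,\|q\| .
\]
For a Euclidean norm one may take the inner product.

\textit{b) Contraction Theory.}
We write $\osL(H)\le-c$ if $\WP{H(u)-H(v)}{u-v}\le-c\|u-v\|^2$ for all $u,v$.
When $c>0$, we call $H$ \emph{contracting with rate $c$}. The \emph{residual}
of a curve $u$ with respect to a vector field $H(t,\cdot)$ is
$\|\dot u-H(t,u)\|$.

\begin{lemma}[Distance between two curves]\label{lem:residual}
Let $\osL(H(t,\cdot))\le-c$ for every $t$, and let $u,v$ be locally absolutely
continuous curves. Then, for almost every $t$,
\[
 \frac{d}{dt}\|u-v\|\le-c\|u-v\|+\|\dot u-H(t,u)\|+\|\dot v-H(t,v)\| .
\]
\end{lemma}

\begin{proof}
Put $\sigma=u-v$, and take an interior time at which $u$, $v$, and
$\|\sigma\|$ are differentiable. If $\sigma(t)=0$, then $\|\sigma\|$ has a
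minimum at $t$ and the left side vanishes. Otherwise, for $h>0$,
\[
 \|\sigma\|^2\le\|\sigma-h\dot\sigma\|\,\|\sigma\|+h\WP{\dot\sigma}{\sigma},
 \qquad \|\sigma-h\dot\sigma\|=\|\sigma(t-h)\|+o(h).
\]
Hence $\|\sigma\|\frac{d}{dt}\|\sigma\|\le\WP{\dot\sigma}{\sigma}$. Write
$\dot\sigma$ as the sum of $H(t,u)-H(t,v)$, $\dot u-H(t,u)$, and
$H(t,v)-\dot v$, bound the three pairings, and divide by $\|\sigma\|$.
\end{proof}

We also recall that a continuous contracting map $H:\R^n\to\R^n$ has exactly
one zero. Indeed, by Peano's theorem and Lemma~\ref{lem:residual}, it
generates a global semiflow of strict contractions. These commute, so they
share their unique fixed point.

\section{A Rotating Two-Time Scale System}\label{sec:example}

The following example motivates the correction. Identify $\R^2$ with $\C$ and
use the Euclidean norm. Multiplication by $p\in\C$ then has Lipschitz constant
$|p|$ and one-sided Lipschitz constant $\operatorname{Re}p$. Consider
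\begin{equation}\label{eq:counter}
 \dot x=(4+8i)x-5z,\qquad \eps\dot z=x-z .
\end{equation}
The quasi-steady state is $z=x$, and the reduced model is $\dxr=(-1+8i)\xr$.
All assumptions of~\cite{CBD}, which are listed in Section~\ref{sec:main},
hold with
\[
 c_f=c_g=\ell_{g_x}=1,\qquad \ell_{f_z}=5,\qquad \eps_0^*=1/5 .
\]
The right sides of~\eqref{eq:counter} do not depend on time, disturbances, or
$\eps$. The asymptotic bounds in~\cite[Thm.~4.9]{CBD} are therefore zero, and
that theorem asserts $x(t)-\xr(t)\to0$ for every $\eps<1/5$.

\begin{proposition}[Counterexample]\label{prop:false}
For $\eps=1/8$, system~\eqref{eq:counter} has a solution with
$|x(t)-\xr(t)|\to\infty$, where $\xr(0)=x(0)$.
\end{proposition}

\begin{proof}
Take $x(t)=(5+5i)e^{(2+10i)t}$ and $z(t)=4e^{(2+10i)t}$. The two equations
reduce to
\[
 (2+10i)(5+5i)=-40+60i=(4+8i)(5+5i)-20,\qquad
 \tfrac48(2+10i)=(5+5i)-4 .
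\]
Thus $|x(t)|$ grows like $e^{2t}$, whereas $\xr(t)\to0$.
\end{proof}

The same solution contradicts the autonomous and linear
versions~\cite[Cor.~4.16 and Thm.~7.1]{CBD}. The fast state lags behind the
rotating slow state, and this lag weakens the stabilizing term $-5z$. The
threshold $\eps_0^*$ takes no account of the speed of rotation.

\section{Closeness of Solutions via Contraction Theory}\label{sec:main}

\subsection{General Framework}

For continuous vector fields $f$ and $g$, and for $t\ge0$, consider
\begin{subequations}\label{eq:system}
\begin{align}
 \dot x&=f(t,x,z,w_x,\eps), & x(0)&=x_0\in\R^{n_x},\\
 \eps\dot z&=g(x,z,w_z,\eps), & z(0)&=z_0\in\R^{n_z}.
\end{align}
\end{subequations}
The following hypotheses are those of~\cite{CBD}. Each bound is global and
uniform in the remaining arguments, including $\eps\ge0$.

\begin{assumption}[Fast contraction]\label{as:fast}
The map $z\mapsto g(x,z,w_z,\eps)$ is contracting with rate $c_g>0$.
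\end{assumption}

\begin{assumption}[Lipschitz data]\label{as:lip}
The map $f$ is Lipschitz in $t,x,z,w_x,\eps$, with respective constants
$\ell_{f_t},\ell_{f_x},\ell_{f_z},\ell_{f_w},\ell_{f_\eps}$. The map $g$ is
Lipschitz in $x,w_z,\eps$, with respective constants
$\ell_{g_x},\ell_{g_w},\ell_{g_\eps}$. We take $\ell_{f_z},\ell_{g_x}>0$.
\end{assumption}

\begin{assumption}[Disturbances]\label{as:dist}
The curves $w_x$ and $w_z$ are locally absolutely continuous.
\end{assumption}

Let $\bar w_x$ and $\bar w_z$ be the essential suprema of $\|\dot w_x\|$ and
$\|\dot w_z\|$. The error bounds are meant for finite $\bar w_x,\bar w_z$;
existence and uniqueness will not require this. Let $z^*(x,w_z)$ be the zero
of $g(x,\cdot,w_z,0)$. The reduced model is
\begin{equation}\label{eq:reduced}
 \dxr=F(t,\xr):=f\bigl(t,\xr,z^*(\xr,w_z(t)),w_x(t),0\bigr),
 \qquad \xr(0)=x_0 .
\end{equation}

\begin{assumption}[Reduced contraction]\label{as:red}
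For every $t$, the map $F(t,\cdot)$ is contracting with rate $c_f>0$.
\end{assumption}

Put $k:=\ell_{g_x}/c_g$ and $k_w:=\ell_{g_w}/c_g$. Let $\lr$ be a Lipschitz
constant of $F(t,\cdot)$ that is valid for all $t$. This is not an additional
hypothesis: the proof shows that $\lr=\ell_{f_x}+k\ell_{f_z}$ is always
admissible. Define
\begin{equation}\label{eq:constants}
\begin{gathered}
 \kappa:=1+\frac{\lr}{c_f},\qquad
 m:=\ell_{f_t}+\ell_{f_w}\bar w_x+\ell_{f_z}k_w\bar w_z,\qquad
 \delta:=\ell_{g_\eps}+k_w\bar w_z+\frac{km}{c_f},\\
 \Delta_x:=\frac{\ell_{f_z}\delta+c_g\ell_{f_\eps}}{c_f},\qquad
 \Delta_z:=\delta+k\Delta_x .
\end{gathered}
\end{equation}

\begin{theorem}[Closeness of the solutions, corrected]\label{thm:main}
Let Assumptions~\ref{as:fast}--\ref{as:red} hold, and let
\begin{equation}\label{eq:threshold}
 0<\eps<\eps^*:=\frac{c_g^2}{\kappa\,\ell_{g_x}\ell_{f_z}},
 \qquad \theta:=\frac{\eps}{c_g-\eps\kappa k\ell_{f_z}} .
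\end{equation}
Then, from every initial condition, \eqref{eq:system} and~\eqref{eq:reduced}
have unique solutions on $[0,\infty)$, and for all $t\ge0$,
\begin{subequations}\label{eq:bounds}
\begin{align}
 \|x(t)-\xr(t)\|&\le\theta\Delta_x+E_x(t,\eps),\label{eq:bound-x}\\
 \|z(t)-z^*(\xr(t),w_z(t))\|&\le
 \theta\bigl(\Delta_z+\eps\kappa k\ell_{f_\eps}\bigr)+E_z(t,\eps),
 \label{eq:bound-z}
\end{align}
\end{subequations}
where $E_x$ and $E_z$ decay exponentially as $t\to\infty$.
\end{theorem}

The transients are explicit: $E_z=E_y+kE_x$, where $(E_x,E_y)$ solves the
planar linear system~\eqref{eq:transient} below.

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Let $\theta_0:=\eps/(c_g-\eps k\ell_{f_z})$. In our notation, the asymptotic
bounds claimed in~\cite[Thm.~4.9]{CBD} for the slow and fast errors are
\begin{equation}\label{eq:old-bounds}
 \theta_0\bigl(c_f\Delta_x+\eps k\ell_{f_z}\ell_{f_\eps}\bigr)
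 \quad\text{and}\quad
 \theta_0\bigl((1+k\ell_{f_z})(\delta'+\eps k\ell_{f_\eps})
 +\ell_{g_x}\ell_{f_\eps}\bigr),
\end{equation}
where $\delta'$ is $\delta$ with the factor $\ell_{f_z}$ omitted from $m$.
Apart from that omission, the discrepancy has two sources. First, the proof
of~\cite[Lem.~5.1]{CBD} differentiates $F(t,x(t))$ as though $\dot x=F(t,x)$,
which holds for $\xr$ but not for $x$. This loses the factor $\kappa$. Second,
when the inequality for $\|x-\xr\|$ is integrated, its constant input is not
divided by $c_f$. Section~\ref{sec:LTI} shows that each of these affects the
conclusion.
\end{remark}

\begin{remark}[Online Feedback Optimization]
If the reduced model is the gradient flow of a $\nu$-strongly convex,
$\ell$-smooth cost in the Euclidean norm, one may take $\kappa=1+\ell/\nu$.
The reduced model of~\eqref{eq:counter} is not a gradient flow, and we neither
prove nor refute the separate OFO statement~\cite[Thm.~6.1]{CBD}.
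\end{remark}

\subsection{Autonomous Systems}

When $f$ and $g$ depend only on $(x,z)$, we may take
$\Delta_x=\Delta_z=\ell_{f_\eps}=0$. Theorem~\ref{thm:main} then reads as
follows.

\begin{corollary}[Convergence to the reduced solution]\label{cor:aut}
If $f=f(x,z)$ and $g=g(x,z)$ satisfy Assumptions~\ref{as:fast},
\ref{as:lip}, and~\ref{as:red}, and if $0<\eps<\eps^*$, then $x-\xr$ and
$z-z^*(\xr)$ tend to zero exponentially.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Differential inequalities below hold almost everywhere.

\medskip\noindent
\emph{(a) Well-posedness.}
Apply Lemma~\ref{lem:residual} to the field $g(x,\cdot,w,0)$ and the constant
curves $z^*(x,w)$ and $z^*(x',w')$. The first has residual zero, and the
second has residual at most $\ell_{g_x}\|x-x'\|+\ell_{g_w}\|w-w'\|$. Thus
\begin{equation}\label{eq:zstar}
 \|z^*(x,w)-z^*(x',w')\|\le k\|x-x'\|+k_w\|w-w'\| .
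\end{equation}
Consequently $F$ is continuous and $(\ell_{f_x}+k\ell_{f_z})$-Lipschitz in
$x$, so $\xr$ exists, is unique, and is $C^1$ on $[0,\infty)$.

System~\eqref{eq:system} has local solutions by Peano's theorem. For two
solutions, put $\rho=\|x-x'\|+\|z-z'\|$. The Lipschitz bounds, with
Lemma~\ref{lem:residual} for the fast equation, give
$\dot\rho\le(\ell_{f_x}+\ell_{f_z}+\ell_{g_x}/\eps)\rho$, and uniqueness
follows. With $(x',z')\equiv(0,0)$, the same inequality holds after adding the
continuous function $\|f(t,0,0,w_x,\eps)\|+\|g(0,0,w_z,\eps)\|/\eps$ to its
right side. This excludes blow-up.

\medskip\noindent
\emph{(b) Three pairs of curves.}
Define
\[
 a:=\|x-\xr\|,\qquad b:=\|z-z^*(x,w_z)\|,\qquad
 d:=\ell_{f_z}b+\eps\ell_{f_\eps},\qquad s_0:=\|F(0,x_0)\| .
\]
We apply Lemma~\ref{lem:residual} three times.

First, compare $x$ with $\xr$ for the field $F$. The residual of $x$ is at
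most $d$, so
\begin{equation}\label{eq:a}
 \dot a\le-c_fa+d .
\end{equation}

Second, compare $\xr(\cdot+h)$ with $\xr$ for the same field, where $h>0$.
By~\eqref{eq:zstar}, $F$ is $m$-Lipschitz in $t$, so the shifted curve has
residual at most $mh$. Integration gives
\[
 \|\xr(t+h)-\xr(t)\|\le e^{-c_ft}\|\xr(h)-\xr(0)\|+mh/c_f .
\]
Dividing by $h$ and letting $h\to0^+$ yields
$\|\dxr\|\le s_0e^{-c_ft}+m/c_f$. Hence
\begin{equation}\label{eq:speed}
 \|\dot x\|\le\|\dot x-F(t,x)\|+\|F(t,x)-F(t,\xr)\|+\|\dxr\|
 \le d+\lr a+s_0e^{-c_ft}+\frac{m}{c_f} .
\end{equation}

Third, compare $z$ with $z^*(x,w_z)$ for the field
$\eps^{-1}g(x(t),\cdot,w_z(t),0)$, which has rate $c_g/\eps$. The residual of
$z$ is at most $\ell_{g_\eps}$. The field vanishes on the second curve, so the
residual of that curve is its speed. By~\eqref{eq:zstar}, the curve is locally
Lipschitz with speed at most $k\|\dot x\|+k_w\bar w_z$.
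Using~\eqref{eq:speed} and the definition of $\delta$, we obtain
\begin{equation}\label{eq:b}
 \dot b\le-\frac{c_g}{\eps}\,b+k(d+\lr a)+\delta+ks_0e^{-c_ft}.
\end{equation}

\medskip\noindent
\emph{(c) Comparison.}
The right sides of~\eqref{eq:a} and~\eqref{eq:b} are affine in $(a,b)$, with
linear part
\[
 \Gamma:=\begin{bmatrix}-c_f&\ell_{f_z}\\
 k\lr&k\ell_{f_z}-c_g/\eps\end{bmatrix}.
\]
By~\eqref{eq:threshold}, $\Gamma$ has negative trace and determinant
$c_f/\theta>0$, so it is Hurwitz. Its off-diagonal entries are nonnegative, so
$e^{\Gamma t}\ge0$ entrywise for $t\ge0$.

Without the term $ks_0e^{-c_ft}$, the two right sides vanish exactly when
$a=d/c_f$ and $c_gb/\eps=\kappa kd+\delta$. Substituting
$d=\ell_{f_z}b+\eps\ell_{f_\eps}$ gives the solution
\[
 \bar b=\theta(\delta+\eps\kappa k\ell_{f_\eps}),\qquad
 \bar a=\frac{\ell_{f_z}\bar b+\eps\ell_{f_\eps}}{c_f}=\theta\Delta_x .
\]
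Define $E=(E_x,E_y)$ by
\begin{equation}\label{eq:transient}
 \dot E=\Gamma E+\bigl(0,\;ks_0e^{-c_ft}\bigr),\qquad
 E(0)=\bigl(0,\,b(0)\bigr).
\end{equation}
Since $\Gamma$ is Hurwitz, $E$ decays exponentially. The locally absolutely
continuous curve $\eta:=(a,b)-(\bar a,\bar b)-E$ satisfies $\eta(0)\le0$ and
$\dot\eta\le\Gamma\eta$. Therefore
\[
 \eta(t)=e^{\Gamma t}\eta(0)
 +\int_0^te^{\Gamma(t-\tau)}(\dot\eta-\Gamma\eta)(\tau)\,d\tau\le0 .
\]
The first entry is~\eqref{eq:bound-x}. Finally, \eqref{eq:zstar} gives
$\|z-z^*(\xr,w_z)\|\le b+ka$, which proves~\eqref{eq:bound-z} with
$E_z:=E_y+kE_x$. \qed

\begin{remark}[A bound uniform in time]
The slow transient is itself of order $\eps$. Indeed, $E\ge0$ and
$\dot E_x\le\ell_{f_z}E_y$. Integrating~\eqref{eq:transient} over $[0,\infty)$
and eliminating $\int_0^\infty E_x$ gives
$\int_0^\infty E_y=\theta\,(b(0)+ks_0/c_f)$. Under the hypotheses of
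Theorem~\ref{thm:main}, it follows that
\[
 \sup_{t\ge0}\|x(t)-\xr(t)\|
 \le\theta\Bigl(\Delta_x+\ell_{f_z}b(0)+\frac{\ell_{f_z}ks_0}{c_f}\Bigr).
\]
\end{remark}

\section{Sharpness for Linear Dynamics}\label{sec:LTI}

We now show that both corrections are needed, starting with the threshold.

\begin{proposition}[The threshold]\label{prop:threshold}
For $\beta,\omega>0$, consider the system on $\C\times\C$
\begin{equation}\label{eq:family}
 \dot x=(-1+i\omega)x+(-1+i\beta)(z-x),\qquad \eps\dot z=x-z .
\end{equation}
It satisfies Assumptions~\ref{as:fast}--\ref{as:red} with
\[
 c_f=c_g=\ell_{g_x}=1,\qquad \ell_{f_z}=\sqrt{1+\beta^2},\qquad
 \lr=\sqrt{1+\omega^2},\qquad \Delta_x=0 .
\]
For $\eps=1/(\beta\omega)$, it has a solution with $x-\xr\not\to0$.
\end{proposition}

\begin{proof}
The reduced model is $\dxr=(-1+i\omega)\xr$, which gives the constants and
shows that $\xr\to0$. Take $z=e^{i\omega t}$ and $x=(1+i/\beta)z$. Then
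$\eps\dot z=(i/\beta)z=x-z$. Moreover, $(-1+i\beta)(z-x)=x$, so the slow
equation reads $\dot x=i\omega x$ and is satisfied. The modulus of $x$ is a
positive constant.
\end{proof}

Fix $\beta$ and let $\omega\to\infty$. Convergence then fails at arbitrarily
small $\eps$, while $c_f,c_g,\ell_{f_z},\ell_{g_x}$ stay fixed. Thus no
positive threshold built from these four constants is valid in general. If
instead both $\beta$ and $\omega$ tend to infinity, then
\[
 \frac{\eps}{\eps^*}
 =\frac{\sqrt{1+\beta^2}\,\bigl(1+\sqrt{1+\omega^2}\bigr)}{\beta\omega}
 \longrightarrow1 .
\]
Hence Corollary~\ref{cor:aut} becomes false if $\eps^*$ is replaced by
$C\eps^*$, for any constant $C>1$.

\begin{proposition}[The constants]\label{prop:constants}
Choose any positive $c_f,c_g,\ell_{f_z},\ell_{g_x}$ and any nonnegative
$\ell_{f_t},\ell_{f_w},\ell_{f_\eps},\ell_{g_w},\ell_{g_\eps},\bar w_x,\bar w_z$.
With $w_x=\bar w_xt$ and $w_z=\bar w_zt$, the scalar equations
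\begin{align*}
 \dot x&=-(c_f+k\ell_{f_z})x+\ell_{f_z}z+\ell_{f_t}t+\ell_{f_w}w_x
 -\ell_{f_\eps}\eps,\\
 \eps\dot z&=-c_gz+\ell_{g_x}x+\ell_{g_w}w_z-\ell_{g_\eps}\eps
\end{align*}
satisfy Assumptions~\ref{as:fast}--\ref{as:red} with these constants. For
every $\eps>0$ and every initial condition,
\[
 \lim_{t\to\infty}|x-\xr|=\frac{\eps}{c_g}\Delta_x,\qquad
 \lim_{t\to\infty}|z-z^*(\xr,w_z)|=\frac{\eps}{c_g}\Delta_z .
\]
\end{proposition}

\begin{proof}
Here $z^*=kx+k_ww_z$ and $F(t,x)=-c_fx+mt$, so the assumptions hold. The
system matrix has negative trace and determinant $c_fc_g/\eps$, so it is
Hurwitz. Differentiating the equations gives a system for $(\dot x,\dot z)$
with the same matrix and a constant input. Therefore
\[
 (\dot x,\dot z)\to\bigl(m/c_f,\;km/c_f+k_w\bar w_z\bigr).
\]
For $y:=z-z^*(x,w_z)$, the fast equation gives
$y=-\eps(\dot z+\ell_{g_\eps})/c_g\to-\eps\delta/c_g$. The difference
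$\xi:=x-\xr$ solves $\dot\xi=-c_f\xi+\ell_{f_z}y-\eps\ell_{f_\eps}$, so
$\xi\to-\eps\Delta_x/c_g$. Finally,
$z-z^*(\xr,w_z)=y+k\xi\to-\eps\Delta_z/c_g$.
\end{proof}

Since $\theta=\eps/c_g+O(\eps^2)$, both asymptotic bounds
in~\eqref{eq:bounds} are attained up to $O(\eps^2)$. By contrast, the slow
bound in~\eqref{eq:old-bounds} equals $c_f\,\eps\Delta_x/c_g+O(\eps^2)$. When
$c_f<1$ and $\Delta_x>0$, this example violates it for every sufficiently
small $\eps$. Lowering the threshold alone would therefore not repair the
original statement.

\section{Conclusion}\label{sec:conclusion}

The closeness theorem of~\cite{CBD} does not hold with its stated threshold
and constants. Under its contractivity, Lipschitz, and disturbance
assumptions, bounds of the same form hold once the threshold is divided by
$1+\lr/c_f$ and the constants are amended as in~\eqref{eq:bounds}. They follow
from one inequality for approximate solutions and a planar linear comparison,
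and their asymptotic parts are optimal to first order in $\eps$. We have not
determined the best threshold for each fixed choice of the constants.

\begin{thebibliography}{99}

\bibitem{Bel}
R.~Bellman, \emph{Vector Lyapunov functions}, J. SIAM Control Ser. A, 1
(1962), pp.~32--34.

\bibitem{Bul}
F.~Bullo, \emph{Contraction Theory for Dynamical Systems}, 1.2 ed., Kindle
Direct Publishing, 2024.

\bibitem{CBSNC}
G.~Carnevale, N.~Bastianello, L.~Schenato, G.~Notarstefano, and R.~Carli,
\emph{Timescale separation through the lens of operator theory},
arXiv:2608.02443, 2026.

\bibitem{CBD}
L.~Cothren, F.~Bullo, and E.~Dall'Anese, \emph{Online feedback optimization
and singular perturbation via contraction theory}, arXiv:2310.07966.
Statements and numbering refer to the arXiv version bearing this title.

\bibitem{Dal}
E.~Dall'Anese, \emph{Local safety filters for networked systems via
two-time-scale design}, arXiv:2603.03632, 2026.

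\bibitem{DCGRB}
A.~Davydov, V.~Centorrino, A.~Gokhale, G.~Russo, and F.~Bullo,
\emph{Time-varying convex optimization: A contraction and equilibrium tracking
approach}, arXiv:2305.15595, 2023.

\bibitem{DVS}
D.~Del Vecchio and J.-J.~E. Slotine, \emph{A contraction theory approach to
singularly perturbed systems}, IEEE Trans. Automat. Control, 58 (2013),
pp.~752--757.

\bibitem{GPKB}
A.~Gokhale, A.~V. Proskurnikov, Y.~Kawano, and F.~Bullo, \emph{A nonlinear
separation principle via contraction theory: Applications to neural networks,
control, and learning}, arXiv:2604.15238, 2026.

\bibitem{Hop}
F.~C. Hoppensteadt, \emph{Singular perturbations on the infinite interval},
Trans. Amer. Math. Soc., 123 (1966), pp.~521--535.

\bibitem{Kat}
T.~Kato, \emph{Nonlinear semigroups and evolution equations}, J. Math. Soc.
Japan, 19 (1967), pp.~508--520.

\bibitem{Kha}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

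\bibitem{RDS}
G.~Russo, M.~Di Bernardo, and E.~D. Sontag, \emph{A contraction approach to
the hierarchical analysis and design of networked systems}, IEEE Trans.
Automat. Control, 58 (2013), pp.~1328--1331.

\bibitem{SK}
A.~Saberi and H.~Khalil, \emph{Quadratic-type Lyapunov functions for
singularly perturbed systems}, IEEE Trans. Automat. Control, 29 (1984),
pp.~542--550.

\bibitem{SP}
J.~W. Simpson-Porco, \emph{Analysis and synthesis of low-gain integral
controllers for nonlinear systems}, arXiv:2003.01348, 2020.

\end{thebibliography}

\end{document}
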